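\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}

\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf Short Paths in Lattice Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove that the convex hull of any subset of $\{0,1,\dots,k\}^d$ has diameter at most $(9k+2)d/11$. Hence the 1992 bound $kd$ of Kleinschmidt and Onn is not asymptotically tight, however large the dimension. We also prove that the value $(k+1)d/2$ conjectured by Deza, Manoussakis, and Onn is a sharp bound in two settings. It bounds, for every such polytope, the expected distance between the maximizer and the minimizer of a random linear function. It also bounds the diameter in a class containing all lattice deformations of the permutahedron of type $B_d$.
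\end{abstract}

\section{Introduction}
We build paths in a lattice polytope contained in $[0,k]^d$ by moving a linear objective in directions with entries in $\{-1,0,1\}$. Such paths can be measured in two ways: by the progress they make, and by the volume of the walls of the normal fan that they cross. Used together, the two measures lower the leading term of the Kleinschmidt--Onn bound. Section~\ref{tools} sets up both measures. In Section~\ref{worst} we bound the diameter by $(9k+2)d/11$, and in Section~\ref{sharp} we give two settings where the exact bound is the one attained by Minkowski sums of roots of type $B_d$.

The diameter of a polytope limits the worst-case speed of the simplex method under any pivot rule. The Hirsch bound, in terms of the number of facets, was disproved by Santos~\cite{S12}. Polytopes from combinatorial optimization often have exponentially many facets but small integer vertices, and for them the relevant bounds are those of Naddef~\cite{N89} and of Kleinschmidt and Onn~\cite{KO92}. Del Pia and Michini~\cite{DM16}, and later Deza and Pournin~\cite{DP18}, improved the lower order terms of the latter bound. On the other side, Deza, Manoussakis, and Onn~\cite{DMO} used primitive zonotopes to obtain diameter $\lfloor (k+1)d/2\rfloor$ for $k\leq 2d-1$, and conjectured that this value is never exceeded. Black~\cite{B26} recently showed that monotone paths may need exponential length already for $k=3$. Our paths are not required to be monotone.

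Following the optimum of a moving objective is the shadow vertex method of Gass and Saaty~\cite{GS55}. Brunsch and R\"oglin~\cite{BR13} and Dadush and H\"ahnle~\cite{DH16} bound diameters by counting the walls crossed by a randomized objective, and the plan of Section~\ref{worst} (move to a random objective, translate it, move back) is that of~\cite{DH16}. Their estimates depend on the conditioning of the facet normals, whereas ours use only the integrality of the vertices.

\section{Objectives, corners, and walls}\label{tools}
\subsection{Definitions}
A {\em lattice $(d,k)$-polytope} is the convex hull $P$ of a nonempty subset of $\{0,1,\dots,k\}^d$. It need not be full dimensional. We write $\dist(u,v)$ for the distance between two vertices in the graph of $P$, $e_1,\dots,e_d$ for the unit vectors, and $\one$ for their sum.

For an edge $f$ of $P$, let $g_f\in\ZZ^d$ be the difference of its endpoints, in either order. We call $f$ a {\em unit edge} if $\|g_f\|_2=1$. The {\em wall} $N_f$ is the set of objectives $c\in\RR^d$ such that every point of $f$ maximizes $c^Tx$ over $P$. It is a polyhedral cone in the hyperplane $g_f^\perp$.

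An objective $c$ is {\em regular} if it has a unique maximizer, denoted by $x(c)$, and {\em degenerate} if its maximizers form a face of dimension at least $2$. Any other objective lies in exactly one wall. For each vertex $v$, the regular objectives with $x(c)=v$ form a nonempty open cone. The degenerate objectives lie in finitely many subspaces of codimension at least $2$.

Suppose that a continuous curve of objectives has regular endpoints, avoids the degenerate objectives, and meets the walls finitely many times. Between two meetings the maximizer is constant, and just before and just after a meeting with $N_f$ it is an endpoint of $f$. The curve therefore traces a walk in the graph of $P$ with at most one step per meeting.

A line $b+\RR w$ is {\em generic} if it contains no degenerate objective and is contained in no hyperplane $g_f^\perp$. For fixed $w\neq0$, this holds for almost every $b$. If a generic line meets $N_f$ at $c$, then $w^Tg_f\neq0$, and $c-\varepsilon w$ and $c+\varepsilon w$ select the two endpoints of $f$ for small $\varepsilon>0$. This gives item $(i)$ below.

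\begin{property}\label{line}$\:$
\begin{itemize}
\item[$(i)$] The walk traced by a generic line with direction $w$ traverses, once each, exactly the edges $f$ whose walls meet the line. Along $f$, the value $w^Tx$ increases by $|w^Tg_f|>0$.
\item[$(ii)$] If $w\in\ZZ^d$, $t\geq0$, and both $b$ and $b+tw$ are regular, then
$$\dist\big(x(b),x(b+tw)\big)\ \leq\ w^T\big(x(b+tw)-x(b)\big).$$
\end{itemize}
\end{property}

\noindent
Item $(ii)$ is trivial if $w=0$. Otherwise, a small translation makes the line generic without changing either maximizer, and every step then increases $w^Tx$ by a positive integer. These facts are standard; see Black~\cite{B23} for their use with lattice polytopes.

\subsection{Corners}
A point $\sigma\in\{0,k\}^d$ is a {\em corner} of a vertex $v$ of $P$ if $v=x(c)$ for some regular $c$ such that $c_i>0$ whenever $\sigma_i=k$, and $c_i<0$ whenever $\sigma_i=0$. Every vertex has at least one corner. A corner need not belong to $P$.

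\begin{proposition}\label{corner}
If $u$ and $v$ are vertices of a lattice $(d,k)$-polytope and $\sigma$ is a corner of $v$, then $\dist(u,v)\leq\|u-\sigma\|_1$.
\end{proposition}
\begin{proof}
Using reflections $x_i\mapsto k-x_i$, assume that $\sigma=k\one$. Choose regular objectives $b$ and $c$ with $x(b)=u$, $x(c)=v$, and all entries of $c$ positive. Scale $c$ so that all the numbers $t_i=c_i-b_i$ are positive, and order the coordinates so that $t_1\leq\dots\leq t_d$. Put $t_0=0$, $b^0=b$, and
$$b^j\ =\ b^{j-1}+(t_j-t_{j-1})(e_j+\dots+e_d)\qquad\mbox{for } j=1,\dots,d.$$
Then $b^d=c$. Adding the same small vector to all the $b^j$, we may assume that they are all regular, and that their maximizers $x^j=x(b^j)$ still satisfy $x^0=u$ and $x^d=v$. By Property~\ref{line} item $(ii)$,
$$\dist(u,v)\ \leq\ \sum_{j=1}^d\sum_{i=j}^d\big(x^j_i-x^{j-1}_i\big)\ =\ \sum_{i=1}^d\big(x^i_i-u_i\big)\ \leq\ \sum_{i=1}^d(k-u_i).\eqno\qedhere$$
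\end{proof}

\noindent
Here are three special cases.
\begin{itemize}
\item[$(i)$] For $k=1$, each vertex is its own corner. Graph distance is thus at most Hamming distance, which gives Naddef's bound~\cite{N89}.
\item[$(ii)$] Since $\|u-\sigma\|_1\leq kd$, we recover the bound of Kleinschmidt and Onn~\cite{KO92}.
\item[$(iii)$] If $u$ and $v$ share a corner $\sigma$, then $\dist(u,v)$ is small as soon as {\em one} of them is close to $\sigma$.
\end{itemize}

\subsection{Walls}
Let $Q$ be a translate of $[0,1]^d$ in the space of objectives. The {\em weight} of an edge $f$ in $Q$ is
$$\omega_Q(f)\ =\ \frac{\vol_{d-1}(N_f\cap Q)}{\|g_f\|_2},$$
where $\vol_0$ counts points. The first inequality below is an analogue, for a cube, of the classical formula for the mean width of a polytope in terms of edge lengths and external angles, see~\cite{Sch14}. Edge lengths are used in a similar spirit to bound random shadows by Black and Criado~\cite{BC24}.

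\begin{lemma}\label{weights}
For every lattice $(d,k)$-polytope and every translate $Q$ of $[0,1]^d$,
$$\sum_f\|g_f\|_2^2\;\omega_Q(f)\ \leq\ kd\qquad\mbox{and}\qquad\sum_{f\ \mathrm{unit}}\omega_Q(f)\ \leq\ d.$$
\end{lemma}
\begin{proof}
Fix $i$ and consider the line parallel to $e_i$ through a uniformly random point of $Q$. It is almost surely generic. It meets $N_f\cap Q$ with probability $|e_i^Tg_f|\,\omega_Q(f)$, this being the volume of the projection of $N_f\cap Q$ along $e_i$.

By Property~\ref{line} item $(i)$, the numbers $|e_i^Tg_f|$ over the walls met by the line add up to the increase of $x_i$ along a walk, so to at most $k$. Taking expectations,
$$\sum_f(e_i^Tg_f)^2\,\omega_Q(f)\ \leq\ k.$$
The walls of the edges with $g_f=\pm e_i$ lie in $e_i^\perp$. The line has a single point in this hyperplane, and that point lies in at most one wall. Hence the weights of these edges add up to at most $1$. Summing over $i$ proves both inequalities.
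\end{proof}

\noindent
Weights count crossings. Let $S$ be a polyhedron in an affine hyperplane with normal $g$, let $D\subset\RR^d$ be a cube, and let $w\in\RR^d$. Then
\begin{equation}\label{flux}
\int_D\#\{t\in[0,1]:y+tw\in S\}\,dy\ =\ \frac{|w^Tg|}{\|g\|_2}\int_0^1\vol_{d-1}\big(S\cap(D+tw)\big)\,dt.
\end{equation}
Indeed, the map $(z,t)\mapsto z-tw$ on $S\times[0,1]$ has Jacobian $|w^Tg|/\|g\|_2$. When $w^Tg=0$, the integrand on the left vanishes almost everywhere.

\section{Small diameter}\label{worst}
Denote by $\delta(d,k)$ the largest diameter of a lattice $(d,k)$-polytope. Naddef~\cite{N89} proved $\delta(d,1)=d$ in 1989, and Kleinschmidt and Onn~\cite{KO92} proved $\delta(d,k)\leq kd$ in 1992. Del Pia and Michini~\cite{DM16} subtracted $\lceil d/2\rceil$ from this bound for $k\geq2$, and Deza and Pournin~\cite{DP18} subtracted $\lceil2d/3\rceil+k-3$ for $k\geq3$. To our knowledge, the latter is the best general upper bound in the literature. All these bounds are asymptotic to $kd$ when $d$ and $k$ grow, so they leave open whether $\delta(d,k)/(kd)$ can tend to $1$. Theorem~\ref{main} shows that it cannot.

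\subsection{A short path between opposite corners}
Along a shadow path in direction $\one$, a step may change the sum of the coordinates by only $1$. However, such a step is either a unit edge or has squared length at least $3$, and Lemma~\ref{weights} limits both kinds.

\begin{proposition}\label{middle}
Every lattice $(d,k)$-polytope has a vertex $p$ with corner $k\one$ and a vertex $q$ with corner $0$ such that
$$5\dist(p,q)\ \leq\ 2\,\one^T(p-q)+(k+2)d.$$
\end{proposition}
\begin{proof}
Let $\xi$ be uniformly distributed in $Q=[0,1]^d$. Almost surely, the line $\xi+\RR\one$ is generic, the objectives $\xi$ and $\xi-\one$ are regular, and the vertices $p=x(\xi)$ and $q=x(\xi-\one)$ have corners $k\one$ and $0$. For an edge $f$, put
$$s_f=|\one^Tg_f|\qquad\mbox{and}\qquad\omega(f)=\int_0^1\omega_{Q-t\one}(f)\,dt.$$
Being an average of weights, $\omega$ satisfies both inequalities of Lemma~\ref{weights}. By~\eqref{flux}, the segment from $\xi$ to $\xi-\one$ meets $N_f$ with probability $s_f\,\omega(f)$. Property~\ref{line} item $(i)$ then gives
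$$\EE\dist(p,q)\ \leq\ \sum_fs_f\,\omega(f)\qquad\mbox{and}\qquad\EE\,\one^T(p-q)\ =\ \sum_fs_f^2\,\omega(f).$$
We claim that every edge which is not a unit edge satisfies
\begin{equation}\label{local}
5s_f\ \leq\ 2s_f^2+\|g_f\|_2^2.
\end{equation}
This is clear if $s_f=0$ or $s_f\geq3$. If $s_f=2$, it follows from $\|g_f\|_2^2\geq2$. If $s_f=1$, then $\|g_f\|_2^2$ is odd, as it has the parity of $\one^Tg_f$, and so it is at least $3$. For a unit edge, the left side of~\eqref{local} exceeds the right side by $2$.

Multiplying by $\omega(f)$, summing over the edges, and applying Lemma~\ref{weights}, we obtain
$$\EE\big[\,5\dist(p,q)-2\,\one^T(p-q)\big]\ \leq\ kd+2d.$$
The required inequality therefore holds with positive probability.
\end{proof}

\noindent
For instance, if a lattice $(d,k)$-polytope contains $0$ and $k\one$, then these two vertices are at distance at most $(3k+2)d/5$.

\subsection{A short path between any two vertices}
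Suppose that $u$ and $v$ have corners $k\one$ and $0$. If they are far from these corners, then Proposition~\ref{corner} already gives much less than $kd$. If they are close to them, then they can be joined cheaply to the vertices $p$ and $q$ of Proposition~\ref{middle}. The proof below combines the two estimates, and also handles the coordinates on which the corners of $u$ and $v$ agree.

\begin{theorem}\label{main}
For all positive integers $d$ and $k$,
$$\delta(d,k)\ \leq\ \frac{(9k+2)\,d}{11}.$$
\end{theorem}
\begin{proof}
Let $u$ and $v$ be vertices of a lattice $(d,k)$-polytope $P$. For a set $I$ of coordinates, $x_I$ denotes the restriction of $x$ to $I$, and $x(I)=\sum_{i\in I}x_i$. Using reflections, assume that $k\one$ is a corner of $u$. Choose a corner of $v$, let $J$ be the set of coordinates where it equals $0$, and let $K$ be the set where it equals $k$. Put
$$\Delta=u(J)-v(J),\qquad\beta=k|K|-\frac{u(K)+v(K)}{2},\qquad\gamma=\min\{\beta,\,k|K|-\beta\}.$$

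\noindent{\em The direct path.}
Proposition~\ref{corner}, applied once with each of the two corners, gives
$$\dist(u,v)\leq k|J|-v(J)+k|K|-v(K)\quad\mbox{and}\quad\dist(u,v)\leq u(J)+k|K|-u(K).$$
Their sum is
\begin{equation}\label{direct}
2\dist(u,v)\ \leq\ k|J|+\Delta+2\beta.
\end{equation}

\noindent{\em A face on which $x_K$ is constant.}
If $\gamma=\beta$, let $s=1$ and $\rho=k\one_K$. Otherwise, let $s=-1$ and $\rho=0_K$. In both cases
$$\|u_K-\rho\|_1+\|v_K-\rho\|_1=2\gamma,\qquad\mbox{and}\qquad\|x_K-\rho\|_1=s\rho(K)-sx(K)\quad\mbox{for }x\in P.$$
Let $z$ be a vertex of the projection of $P$ to $\RR^K$ that maximizes $sx(K)$. Perturbing $s\one_K$, we find an objective $a\in\RR^K$, all of whose entries have sign $s$, of which $z$ is the unique maximizer over this projection. Thus $F=\{x\in P:x_K=z\}$ is a face of $P$, and we regard it as a lattice $(|J|,k)$-polytope in $\RR^J$.

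Let $p$ and $q$ be the vertices of $F$ given by Proposition~\ref{middle}. If $J$ is empty, take both to be the only point of $F$. As the edges of $F$ are edges of $P$,
\begin{equation}\label{pq}
5\dist(p,q)\ \leq\ 2\Delta'+(k+2)|J|,\qquad\mbox{where }\Delta'=p(J)-q(J).
\end{equation}
If a vertex is the unique maximizer of $\xi\in\RR^J$ over $F$, then it is the unique maximizer of $(\xi,Ma)$ over $P$ for large $M$. Hence, as vertices of $P$, $p$ has the corner $(k\one_J,\rho)$ and $q$ has the corner $(0_J,\rho)$.

\medskip
\noindent{\em Joining $u$ to $p$, and $v$ to $q$.}
We claim that
\begin{align}
\dist(u,p)\ &\leq\ k|J|-\max\{u(J),p(J)\}+\|u_K-\rho\|_1,\label{up}\\
\dist(v,q)\ &\leq\ \min\{v(J),q(J)\}+\|v_K-\rho\|_1.\label{vq}
\end{align}
The bounds involving $u(J)$ and $v(J)$ are Proposition~\ref{corner} with the corners of $p$ and $q$.

For the bound involving $p(J)$, let $w=s\sum_{i\in K}e_i$, and take a regular objective $b$ with positive entries and $x(b)=u$. Choose $M>\|b\|_\infty$, and perturb $b$ so that $b+Mw$ is regular too. The vertex $u'=x(b+Mw)$ has the corner $(k\one_J,\rho)$. By Property~\ref{line} item $(ii)$ and the choice of $z$,
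$$\dist(u,u')\ \leq\ su'(K)-su(K)\ \leq\ sz(K)-su(K)\ =\ \|u_K-\rho\|_1-\|z-\rho\|_1.$$
By Proposition~\ref{corner} with the corner of $u'$,
$$\dist(u',p)\ \leq\ k|J|-p(J)+\|z-\rho\|_1.$$
Adding these proves~\eqref{up}. In the same way, starting from an objective for $v$ which is negative on $J$, we get a vertex $v'$ with corner $(0_J,\rho)$ such that
$$\dist(v,v')\leq\|v_K-\rho\|_1-\|z-\rho\|_1\qquad\mbox{and}\qquad\dist(v',q)\leq q(J)+\|z-\rho\|_1.$$
This proves~\eqref{vq}.

\medskip
\noindent{\em Combining the paths.}
By~\eqref{up} and~\eqref{vq}, the sum $\dist(u,p)+\dist(v,q)$ is at most $k|J|-\Delta+2\gamma$, and also at most $k|J|-\Delta'+2\gamma$. Take three times the first bound and twice the second, and add~\eqref{pq}. The terms in $\Delta'$ cancel, and the triangle inequality gives
\begin{equation}\label{detour}
5\dist(u,v)\ \leq\ (6k+2)|J|-3\Delta+10\gamma.
\end{equation}
Adding three times~\eqref{direct} to~\eqref{detour} cancels $\Delta$:
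$$11\dist(u,v)\ \leq\ (9k+2)|J|+10\gamma+6\beta.$$
Finally, $10\gamma\leq2\beta+8(k|K|-\beta)=8k|K|-6\beta$. Therefore
$$11\dist(u,v)\ \leq\ (9k+2)|J|+8k|K|\ \leq\ (9k+2)d.\eqno\qedhere$$
\end{proof}

\noindent
Theorem~\ref{main} is an equality for $k=1$. Its bound is smaller than that of~\cite{DP18} whenever $k\geq5$ and $d\geq45$; see Table~\ref{bounds}. The parameter $d$ may be replaced by $\dim P$, because $P$ projects injectively to some set of $\dim P$ coordinates.

\begin{table}[htb]
\begin{center}
\begin{tabular}{l||c|c|c|c|c}
$k$ & 5 & 6 & 12 & 100 & $k\geq3$\\
\hline
lower bound~\cite{DMO} & 3 & 3.5 & 6.5 & 50.5 & $(k+1)/2$\\
Theorem~\ref{main} & 4.27 & 5.09 & 10 & 82 & $(9k+2)/11$\\
upper bound~\cite{DP18} & 4.33 & 5.33 & 11.33 & 99.33 & $k-2/3$
\end{tabular}
\caption{Bounds on $\delta(d,k)/d$ as $d\to\infty$, to two decimals}\label{bounds}
\end{center}
\end{table}

\section{Sharp bounds}\label{sharp}
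The primitive zonotope $H_1(d,2)$ is the Minkowski sum of the segments from the origin to the vectors $e_i$ and $e_i\pm e_j$ with $i<j$. It is a permutahedron of type $B_d$. For each $k\leq2d-1$, Deza, Manoussakis, and Onn~\cite[Theorem~3.2]{DMO} found $\lfloor(k+1)d/2\rfloor$ of these segments whose sum is a translate of a lattice $(d,k)$-polytope. We denote that polytope by $Z(d,k)$. As its generators are pairwise nonparallel, any two opposite vertices of $Z(d,k)$ are at distance $\lfloor(k+1)d/2\rfloor$.

They conjectured that $\delta(d,k)\leq\lfloor(k+1)d/2\rfloor$ and that $\delta(d,k)$ is attained by a zonotope. Chadder and Deza~\cite{CD17} verified small cases, and Deza, Pournin, and Sukegawa~\cite{DPS20} found the asymptotics of the largest diameter of a lattice zonotope in fixed dimension. We do not decide the conjecture, nor do we claim that the constant $9/11$ is optimal. We show that the conjectured bound holds on average for every lattice polytope, and in the worst case under a parity condition, with $Z(d,k)$ as the extremal example.

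\subsection{$Z(d,k)$ as an extremal polytope for random objectives}
For an objective $c$ that is not regular, let $x(c)$ be its lexicographically largest maximizer. Thus $x(c)$ maximizes $c$ and $x(-c)$ minimizes it.

\begin{theorem}\label{average}
Let $P$ be any lattice $(d,k)$-polytope, and let $c$ be uniformly distributed in $[-1,1]^d$. Then
$$\EE\dist\big(x(c),x(-c)\big)\ \leq\ \frac{(k+1)d}{2}.$$
Equality holds for $Z(d,k)$ whenever $k\leq2d-1$ and $(k+1)d$ is even. Moreover, for every $\varepsilon>0$, this distance exceeds $(k+1)d/2+\varepsilon kd$ with probability at most $\exp(-\varepsilon^2d/2)$.
\end{theorem}
\begin{proof}
By scaling, we may take $c$ uniform in $Q=[-\frac12,\frac12]^d$. We move from $c$ to $-c$ along a billiard trajectory in $Q$. Define $T:\RR\to[-\frac12,\frac12]$ by $T(y)=y$ for $|y|\leq\frac12$ and $T(y+1)=-T(y)$, and apply it coordinatewise. Let $y$ be uniform in the torus $(\RR/2\ZZ)^d$, and put
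$$c(t)=T(y+t\one)\qquad\mbox{for }0\leq t\leq1.$$
The torus is tiled by $2^d$ unit cubes $Q_s$, indexed by $s\in\{-1,1\}^d$, such that $T$ maps $Q_s$ isometrically onto $Q$ with derivative $\mathrm{diag}(s)$. In particular, $c(0)$ is uniform in $Q$. Also $c(1)=-c(0)$. Almost surely the curve has regular endpoints. It also almost surely avoids the degenerate objectives, whose preimage in the torus has dimension at most $d-2$.

The preimage of $N_f$ in $Q_s$ has volume $\vol_{d-1}(N_f\cap Q)$ and lies in a hyperplane with normal $\mathrm{diag}(s)g_f$. Apply~\eqref{flux} to its lifts to $\RR^d$, with $w=\one$ and with $D$ a fundamental cube of the torus. Summing over $s$, the expected number of meetings of the curve with $N_f$ is at most $\mu_f\,\omega_Q(f)$, where
$$\mu_f\ =\ 2^{-d}\sum_{s\in\{-1,1\}^d}|s^Tg_f|.$$
If $\|g_f\|_2^2$ equals $1$, $2$, or $3$, then the nonzero entries of $g_f$ are $\pm1$, and $\mu_f$ equals $1$, $1$, or $3/2$, respectively. If $\|g_f\|_2^2\geq4$, then the Cauchy--Schwarz inequality gives $\mu_f\leq\|g_f\|_2\leq\|g_f\|_2^2/2$. Thus $2\mu_f\leq\|g_f\|_2^2$, except for unit edges, where $2\mu_f=\|g_f\|_2^2+1$. By Lemma~\ref{weights},
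$$2\,\EE\dist\big(x(c),x(-c)\big)\ \leq\ \sum_f\|g_f\|_2^2\,\omega_Q(f)+\sum_{f\ \mathrm{unit}}\omega_Q(f)\ \leq\ kd+d.$$
For $Z(d,k)$ and regular $c$, the vertices $x(c)$ and $x(-c)$ are opposite, which gives the case of equality.

For the last statement, let $c$ and $c'$ differ in one coordinate only. Adding $(\eta,\eta^2,\dots,\eta^d)$ to both, with $\eta>0$ small, makes them regular without changing $x(c)$ and $x(c')$. Hence $\dist(x(c),x(c'))\leq k$ by Property~\ref{line} item $(ii)$. The same holds for $-c$ and $-c'$, so changing one coordinate of $c$ changes $\dist(x(c),x(-c))$ by at most $2k$. By McDiarmid's inequality~\cite{M89}, a function of $d$ independent variables, each affecting it by at most $L$, exceeds its mean by $r$ or more with probability at most $\exp(-2r^2/(dL^2))$. Take $L=2k$ and $r=\varepsilon kd$.
\end{proof}

\subsection{$Z(d,k)$ as an extremal even polytope}
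Call a lattice polytope {\em even} if, for each edge $f$, either $f$ is parallel to a coordinate axis or $\one^Tg_f$ is even. This class contains:
\begin{itemize}
\item[$(i)$] the lattice deformations of $H_1(d,2)$; that is, the lattice polytopes with every edge parallel to some $e_i$ or $e_i\pm e_j$, such as integral polymatroids and integral bisubmodular polytopes;
\item[$(ii)$] the convex hull of any finite set of integer points whose coordinate sums all have the same parity.
\end{itemize}

\begin{theorem}\label{even}
The diameter of an even lattice $(d,k)$-polytope is at most $\lfloor(k+1)d/2\rfloor$. For $k\leq2d-1$, this bound is attained by the even polytope $Z(d,k)$.
\end{theorem}
\begin{proof}
Let $u$ and $v$ be vertices of an even lattice $(d,k)$-polytope $P$. Choose regular objectives $b$ and $c$, without zero entries, such that $u=x(b)$, $v=x(c)$, and the lines $b+\RR\one$ and $c+\RR\one$ are generic. Let $(s,\sigma)$ be either $(1,k\one)$ or $(-1,0)$, and put $m=\min_{x\in P}\|x-\sigma\|_1$.

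For large $t$, the vertices $u'=x(b+ts\one)$ and $v'=x(c+ts\one)$ both maximize $s\one^Tx$ over $P$ and both have the corner $\sigma$. So $\|u'-\sigma\|_1=\|v'-\sigma\|_1=m$, and Proposition~\ref{corner} gives $\dist(u',v')\leq m$.

Along the walk from $u$ to $u'$, the value $s\one^Tx$ increases by $\|u-\sigma\|_1-m$ in total. Since $P$ is even, Property~\ref{line} item $(i)$ shows that a step increases it by $1$ if it is a unit edge, and by at least $2$ otherwise. A step parallel to $e_i$ occurs only when the $i$th entry of the objective vanishes. This happens at most once, and only if $sb_i<0$. Writing $n_s(b)$ for the number of indices $i$ with $sb_i<0$, we get
$$2\dist(u,u')\ \leq\ \|u-\sigma\|_1-m+n_s(b).$$
The same argument applies to $v$ and $c$. When the three paths are joined, $m$ cancels:
$$2\dist(u,v)\ \leq\ \|u-\sigma\|_1+\|v-\sigma\|_1+n_s(b)+n_s(c).$$
Adding these inequalities for the two choices of $(s,\sigma)$ yields $4\dist(u,v)\leq2kd+2d$. Finally, $Z(d,k)$ is even because its edges are translates of its generators.
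\end{proof}

\end{document}
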